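# A short proof of the Mysovskii-type theorem for Newton's method under Hölder continuous derivative

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Huang's Mysovskii-type theorem for Newton's method in Banach spaces. The theorem assumes a Hölder continuous derivative of exponent \(0<p\le 1\) with uniformly bounded inverse, a small first step, and a prescribed ball inside the domain. Convergence and the error bound are read off from one nested sequence of balls. The optimality of the order \(1+p\) comes from a scalar function which satisfies the hypotheses on the whole line, so that no localization is needed.

*Keywords:* Newton's method; Mysovskii theorem; Hölder continuity; Semilocal convergence; Order of convergence

## 1. Introduction

Let \(E_1,E_2\) be Banach spaces, \(D\subset E_1\) an open convex set, and \(f:D\to E_2\) a Fréchet differentiable operator. This note concerns the Newton iteration

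\[
x_{n+1}=x_n-f'(x_n)^{-1}f(x_n),\qquad x_0\in D, \tag{1}
\]

for the equation

\[
f(x)=0. \tag{2}
\]

The classical theorems of Kantorovich [1] and Mysovskii [2] (see also [3]) treat Lipschitz continuous derivatives. The Hölder condition

\[
\|f'(x)-f'(y)\|\le K\|x-y\|^p\qquad \forall x,y\in D \tag{3}
\]

was studied in [4–6], among others. Huang [7] combined (3) with Mysovskii's assumption that every \(f'(x)\) is invertible and

\[
\|f'(x)^{-1}\|\le B\qquad \forall x\in D. \tag{4}
\]

Under a condition on the first step and a ball inclusion, both stated in Theorem 1, he proved convergence with an explicit error bound and showed that the order \(1+p\) is optimal.

The longer part of his proof concerns optimality. It uses a scalar function with derivative \(-1+K|t|^p\); a function of the same kind appears in [8, Example 2]. This derivative vanishes at two points, so (4) holds only locally, and the iterates alternate in sign. One then has to compute the constants of the theorem in terms of the starting point, show by an auxiliary inequality that a small enough starting point is admissible, and follow the even and odd iterates separately.

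Below we reverse the sign of the linear term of that function, and all these steps disappear. We also replace the Cauchy estimates of [7] by a single inclusion of balls. The ingredients have precedents. The estimate of one Newton step by the preceding one is Mysovskii's, and its Hölder form is used in [7]. Measuring the distance to the root by the sum of all future step bounds is the idea of Pták's nondiscrete induction [9,10], applied to Hölder derivatives in [5]. On the positive half-line our function is a variant of the familiar classroom example \(t+t^{4/3}\) of nonquadratic convergence. Our contribution is the shorter proof obtained by combining them.

## 2. Semilocal convergence and its order

Write \(\overline{O(z,r)}\) for the closed ball of radius \(r\) about \(z\). A root \(x^*\) is *simple* if \(f'(x^*)\) is invertible. We use Cantor's theorem: in a Banach space, a decreasing sequence of closed balls whose radii tend to zero has a common point.

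**Theorem 1** (Huang [7]). *Let \(0<p\le1\) and \(B,K,\eta>0\). Suppose that (3) and (4) hold, \(x_0\in D\), and*

\[
\|f'(x_0)^{-1}f(x_0)\|\le\eta,\qquad H=\frac{BK\eta^p}{1+p}<1 .
\]

*Suppose also that \(\overline{O(x_1,\sigma\eta)}\subset D\), where \(\sigma=\sum_{i\ge1}H^{((1+p)^i-1)/p}\). Then the sequence (1) is well defined and converges to a simple root \(x^*\) of (2), and for all \(n\ge0\),*

\[
\|x^*-x_n\|\le\eta\sum_{i=n}^{\infty}H^{((1+p)^i-1)/p}, \tag{5}
\]

\[
\|x^*-x_{n+1}\|\le\frac{BK}{1+p}\,\|x^*-x_n\|^{1+p}. \tag{6}
\]

*The order \(1+p\) is optimal: for all such \(p,B,K,\eta\) there are \(f\) and \(x_0\) satisfying the hypotheses for which \(\|x^*-x_{n+1}\|/\|x^*-x_n\|^{1+p}\) has a positive finite limit.*

(The case \(\eta=0\) is trivial, since \(x_0\) is then a root and the sequence is constant.)

**Proof.** Put

\[
c=\frac{BK}{1+p},\qquad d_n=\eta H^{((1+p)^n-1)/p},\qquad r_n=\sum_{i\ge n}d_i .
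\]

Then \(d_0=\eta\), \(d_{n+1}=c\,d_n^{1+p}\) and \(r_1=\sigma\eta\). Bernoulli's inequality gives \(d_n\le\eta H^n\), so \(r_n\) is finite and tends to \(0\). Whenever \(x_n,y\in D\), (1) gives

\[
f(y)-f'(x_n)(y-x_{n+1})=\int_0^1\big[f'(x_n+\theta(y-x_n))-f'(x_n)\big](y-x_n)\,d\theta ,
\]

and so, by (3),

\[
B\,\|f(y)-f'(x_n)(y-x_{n+1})\|\le c\,\|y-x_n\|^{1+p}. \tag{7}
\]

Let \(U_n=\overline{O(x_n,r_n)}\). We show by induction that \(\|x_{n+1}-x_n\|\le d_n\). Since \(d_n=r_n-r_{n+1}\), this inequality implies \(U_{n+1}\subset U_n\). It holds for \(n=0\) by hypothesis. If it holds up to \(n\), then \(x_n\in D\) and \(x_{n+1}\in U_{n+1}\subset U_1\subset D\). Thus \(x_{n+2}\) is defined, and (7) with \(y=x_{n+1}\) gives

\[
\|x_{n+2}-x_{n+1}\|\le B\|f(x_{n+1})\|\le c\,d_n^{1+p}=d_{n+1}, \tag{8}
\]

which completes the induction.

By Cantor's theorem some point \(x^*\) lies in every \(U_n\), and this is exactly (5). In particular \(x_n\to x^*\in U_1\subset D\). By (8) and continuity, \(f(x^*)=0\), and the root is simple by (4). Now (7) with \(y=x^*\), together with (4), gives (6).

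For optimality, take \(D=E_1=E_2=\mathbb R\), \(x_0=\eta\), and

\[
f(t)=\int_0^t\Big(\frac1B+K|s|^p\Big)\,ds .
\]

Condition (4) is evident, (3) follows from \(\big||s|^p-|t|^p\big|\le|s-t|^p\), and the ball condition is automatic. For \(x_n>0\), (1) reads

\[
x_{n+1}=\frac{p}{1+p}\cdot\frac{BKx_n^{p}}{1+BKx_n^p}\cdot x_n\in(0,x_n). \tag{9}
\]

In particular \(|x_1-x_0|<\eta\), so all the hypotheses hold. Hence \(x_n\) tends to the only root \(0\), and (9) gives \(x_{n+1}/x_n^{1+p}\to pc>0\). □

The same example shows that the rate in (5) is optimal too, so the order is exactly \(1+p\) whether it is measured by quotients of errors or by their decay.

**Corollary 1.** *Let \(p,B,K,\eta,H\) be as in Theorem 1, and put \(H_*=pH/(1+(1+p)H)\). The iterates (9) starting from \(x_0=\eta\) satisfy*

\[
\eta H_*^{((1+p)^n-1)/p}\le x_n\le\eta H^{((1+p)^n-1)/p},\qquad n\ge0 .
\]

**Proof.** Since \(0<x_n\le\eta\), (9) gives \(H_*\eta^{-p}x_n^{1+p}\le x_{n+1}\le H\eta^{-p}x_n^{1+p}\). Both bounds follow by induction. □

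The argument also yields the companion result of [7] for \(p=0\).

**Theorem 2.** *Suppose that (4) holds, \(\|f'(x)-f'(y)\|\le K\) for all \(x,y\in D\), \(x_0\in D\), \(\|f'(x_0)^{-1}f(x_0)\|\le\eta\), and \(H=BK<1\). If \(\overline{O(x_1,H\eta/(1-H))}\subset D\), then (1) converges to a simple root \(x^*\) of (2), with*

\[
\|x^*-x_n\|\le\frac{H^n\eta}{1-H},\qquad \|x^*-x_{n+1}\|\le H\|x^*-x_n\|,\qquad n\ge0 .
\]

**Proof.** The mean value inequality for \(y\mapsto f(y)-f'(x_n)y\) gives (7) with \(p=0\) and \(c=H\). The two paragraphs following (7) then apply unchanged with \(d_n=\eta H^n\). □

We close by comparing the proof of Theorem 1 with that in [7]. In the convergence part the gain is modest, because both rest on the same classical remainder estimate. Here the inclusion \(U_{n+1}\subset U_n\) keeps the iterates in \(D\), produces the limit and gives (5), with no estimate of \(\|x_{n+j}-x_n\|\) and no limit in \(j\). The main gain is in the optimality part, which reduces to formula (9) and needs no choice of neighbourhood, smallness argument or distinction of cases. The conclusion is also slightly stronger than the one stated in [7]: it includes (6), and optimality holds for every prescribed triple \((B,K,\eta)\) with \(H<1\).
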